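# THE ERROR PROBABILITY OF CHERNOFF'S RUNNING-SUM STOPPING RULE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An experimenter who keeps a running score is likely to enter each observation once, judging it by the theory he then favors, and to leave the old entries alone when his opinion changes. Such a score is convenient, but each observation helps to choose the theory by which it is judged. This paper measures the harm that results.

Let $z_i(\theta,\varphi)$ be the log-likelihood ratio of $\theta$ to $\varphi$ for the $i$th observation. Let $\hat\theta_n$ be the maximum likelihood estimate after $n$ observations, and $\tilde\theta_n$ the corresponding estimate under the hypothesis which does not contain $\hat\theta_n$. Chernoff's procedure A [4] stops when $\sum_{i\le n}z_i(\hat\theta_n,\tilde\theta_n)$ exceeds $-\log c$, where $c$ is the cost of an observation. Its error probabilities are $O(c)$ however the experiments are chosen. Its risk is asymptotic to $-c\log c/I(\theta)$, where $I(\theta)$ is the maximin Kullback–Leibler information, and this is asymptotically optimal.

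In the fourth of his closing remarks, Chernoff suggests stopping instead when the running sum

$$W_n=\sum_{i=1}^n z_i(\hat\theta_i,\tilde\theta_i)$$

reaches $-\log c$. He leaves unsettled whether the bound $O(c)$ survives. We ask how large the error probability really is, and what it depends on. We retain his assumptions of finitely many states and experiments, positive information numbers, and finite variances. Ties between estimates are broken by a fixed ordering of the states. There are three conclusions.

(a) If there is only one experiment, the largest error probability is $c^{1/2+o(1)}$ in *every* problem, whatever the distributions and the number of states. For two states it is of exact order $\sqrt c$. Raising the threshold enough to restore the proper order of risk asymptotically doubles the risk at every state.

(b) If the experiment is chosen anew after every observation, as in procedure A, no exponent is valid for all problems. For each $s\ge64$ there is a problem with $s$ states in which an error probability is at least $c^{8/s}/3$.

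(c) Suppose that the score is given a sign, its threshold is raised by a multiple of $\log\log(1/c)$, and the experiment is revised only after $1,2,4,8,\dots$ observations. Then the procedure is asymptotically optimal, although each observation is still judged by estimates which include it.

Later work on sequential design, such as [7], [9] and [12], stops on likelihood ratios or posterior probabilities computed from the whole sample. The closest work on running sums stems from Robbins and Siegmund [13], who evaluate the $i$th observation at an estimate based on its predecessors. This delay produces a martingale, and it is the basis of the error bounds in [14], [16] and, with a choice of experiments, [15]. I know of no earlier determination of the error probability of Chernoff's undelayed rule.

In place of a martingale we use a rearrangement of the sample. For two piles determined by the signs of partial sums, this is the classical device behind Sparre Andersen's equivalence principle (see [5, XII.8], [3], and the account in [2]). A related use of time reversal for level crossings appears in [11]. The lower bound in (a) needs a further idea, which is that the information numbers define a flow that always expands volume.

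**2. Two simple hypotheses. A rearrangement.** Suppose there is one experiment and there are two states, $\theta$ and $\varphi$. Write $S_n=\sum_{i\le n}z_i(\theta,\varphi)$. Then

$$W_n=|S_n|+2\sum_{i\le n:\ \hat\theta_i\ne\hat\theta_{i-1}}|S_{i-1}|,$$

so that changes of opinion are counted as evidence. One might expect the effect to depend on how the random walk crosses zero. The following construction shows that its order of magnitude does not.

Let $\mu$ be a $\sigma$-finite measure on a space $X$, and let $J$ be a finite ordered set. For $i\le n$ let $t_i=t_i(x_1,\dots,x_i)$ be a measurable *symmetric* function with values in $J$. Fix quotas $n_j\ge0$, $j\in J$, with sum $n$. Assign labels $\lambda_n,\lambda_{n-1},\dots,\lambda_1$, in that order, as follows. Put $\lambda_i=t_i$ unless the quota of that label is already exhausted, in which case use the first label whose quota is not. *Pile* $j$ consists of the $x_i$ with $\lambda_i=j$, in order of increasing $i$.

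LEMMA 1: *If the $g_j$ are probability densities, then $\prod_i g_{\lambda_i}(x_i)$ is a probability density on $X^n$. Under it the piles are independent, and pile $j$ is a random sample of size $n_j$ from $g_j$. Consequently, if the $g_j$ are nonnegative with integrals at most $\rho$,*

$$\int\prod_{i=1}^n g_{t_i}(x_i)\,d\mu^n\le (n+1)^{|J|-1}\rho^n. \tag{2.1}$$

PROOF: Take any piles of the prescribed sizes. By symmetry their entries determine $t_n$, and their sizes then determine $\lambda_n$. The observation $x_n$ must be the last entry of pile $\lambda_n$. Remove it and repeat. This constructs the unique sequence having the given piles.

Thus the map from sequences to piles is a bijection of $X^n$. On each of the finitely many sets where the labels are constant, it is a fixed permutation of coordinates. Hence it preserves $\mu^n$, and the first assertions follow.

On the set where $t_1,\dots,t_n$ take each value $j$ exactly $n_j$ times, we have $\lambda_i=t_i$ for all $i$. After normalizing the $g_j$, we see that this set contributes at most $\rho^n$ to (2.1). There are at most $(n+1)^{|J|-1}$ choices of quotas. ∎

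*Rule B with threshold $a$* stops at the first $n$ for which $W_n\ge a$ and accepts the hypothesis of $\hat\theta_n$. Chernoff's choice is $a=-\log c$. We write $\alpha(\theta)$ for the probability of error under $\theta$. The letters $k$ and $K$ denote positive constants which may depend on the problem and may change from line to line.

THEOREM 1: *Suppose there are two states and one experiment, and that the log-likelihood ratio is nondegenerate with finite variance under both states. Then for $a\ge1$ rule B satisfies*

$$ke^{-a/2}\le\max\{\alpha(\theta),\alpha(\varphi)\}\le Ke^{-a/2}.$$

PROOF: Let $A_n$ be the sum of $z_i(\theta,\varphi)$ over those $i\le n$ with $\hat\theta_i=\theta$. Let $A'_n$ be the sum of $z_i(\varphi,\theta)$ over the others. Then $W_n=A_n+A_n'$ and $S_n=A_n-A'_n$. The joint densities under $\theta$ and $\varphi$ are

$$e^{-A'_n}\prod_{i\le n} f(x_i,\hat\theta_i)\qquad\text{and}\qquad e^{-A_n}\prod_{i\le n} f(x_i,\hat\theta_i). \tag{2.2}$$

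Apply Lemma 1 with $t_i=\hat\theta_i$, quotas $p$ and $q$, and the two given densities. The partial sums of $z(\theta,\varphi)$ in the first pile and of $z(\varphi,\theta)$ in the second are independent random walks $\xi$ and $\xi'$, each with positive drift.

An error under $\theta$ at time $n$ requires $a-A'_n\le A_n\le A_n'$. Therefore

$$\alpha(\theta)\le\sum_{p,q\ge0}\mathcal E\{e^{-\xi'_q};\ a-\xi'_q\le\xi_p\le\xi'_q\}.$$

Each walk makes at most $K(1+l)$ expected visits to an interval of length $l$. Splitting according to $a/2+j\le\xi_q'<a/2+j+1$, we bound the sum by $K\sum_{j\ge0}(2j+3)e^{-a/2-j}$. The same argument applies to $\varphi$.

For the lower bound, let $G_{pq}\subset X^{p+q}$ be the set on which both walks are positive after every step, they first exceed $a/2$ at steps $p$ and $q$ respectively, and both overshoots are at most $K_0$. A walk with positive drift stays positive forever with positive probability, and with finite variance its expected overshoot is bounded uniformly in the level [10]. Hence for large $K_0$ the probabilities which Lemma 1 assigns to the $G_{pq}$ sum to at least $k$, uniformly in $a$.

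On $G_{pq}$ we have $\lambda_i=\hat\theta_i$ for all $i$. Indeed, if one quota is exhausted when $\lambda_i$ is assigned, then $x_1,\dots,x_i$ form an initial segment of the other pile, and positivity makes that pile's state the estimate. Thus $n=p+q$ is the first time that both $A_n$ and $A'_n$ exceed $a/2$, and the events $G_{pq}$ are disjoint.

On $G_{pq}$ a decision has been made by time $n$, and it is wrong for one of the two states. So $\alpha(\theta)+\alpha(\varphi)$ is at least the sum over $p,q$ of the integral on $G_{pq}$ of the smaller density in (2.2). This is at least $ke^{-a/2-K_0}$. ∎

**3. A special problem involving design. Searching with hints.** An object lies in one of $s\ge64$ places, $0,1,\dots,s-1$. We test $H_1:\theta=0$ against $H_2:\theta\neq0$. Experiment $E_j$ consists of looking in place $j$. With $\eta=1/(s+1)$, it gives an alarm with probability $(1+\eta)/2$ if $\theta=j$, and with probability $\eta$ otherwise. If there is no alarm it gives a hint $x$, which names the true place with probability $2\eta$ and each other place with probability $\eta$.

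All the information numbers $I(\theta,\varphi,E_j)$, $\theta\ne\varphi$, are finite and positive. The alarm alone shows that

$$I(\theta,\varphi,E_\theta)\ge\tfrac12\log(s+1)-\log2>\log4 .$$

For $j\ne\theta$ the likelihood ratio of $\theta$ to $\varphi$ never exceeds 4, and so $I(\theta,\varphi,E_j)\le\log4$. Hence $E_\theta$ is the unique maximin experiment for $\theta$. The design of procedure A therefore looks next in the place which is currently most likely.

THEOREM 2: *In this problem, with the design of procedure A and any first experiment, rule B has $\alpha(0)\ge\frac13e^{-8a/s}$ for all $a>0$.*

PROOF: A hint $x$ from $E_j$ multiplies the likelihood of $x$ by 2 and that of $j$ by $\frac12$, apart from a common factor. Let the first experiment be $E_{j_0}$, and let $n=\lceil a/\log2\rceil$. Consider the event that the first $n$ outcomes are hints, each different from $0$, from $j_0$, and from the preceding hint.

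By induction, after $i$ steps the likelihood is proportional to 2 at $x_i$, to $\frac12$ at $j_0$, and to 1 elsewhere. Thus $\hat\theta_i=x_i$, $\tilde\theta_i=0$, and each term of $W_n$ is at least $\log2$. The rule stops by time $n$ and accepts $H_2$.

Under $\theta=0$ each step has conditional probability at least $(1-\eta)(s-3)\eta\ge(s-4)/(s+1)$, except for a factor $\frac12$ at the first step if $j_0=0$. Hence

$$\alpha(0)\ge\frac12\Big(\frac{s-4}{s+1}\Big)^{1+a/\log2}\ge\frac13e^{-8a/s}.\qquad∎$$

Here each experiment cancels the preceding hint, while the score keeps the credit for it. We shall see that this cannot go on if the experiment is seldom revised.

**4. Formal description of the rules.** There are $s$ states, divided into nonempty sets $\omega_1$ and $\omega_2$, and finitely many pure experiments. As in [4], for every pure experiment $E$ and all $\theta\ne\varphi$, the variable

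$$z(\theta,\varphi,E)=\log[f(x,\theta,E)/f(x,\varphi,E)]$$

has finite variance and positive mean $I(\theta,\varphi,E)$ under $\theta$. The distributions are then mutually absolutely continuous, and each log-likelihood ratio has finite variance under every state.

Let $E(\theta)$ be a possibly randomized experiment maximizing $\min_\varphi I(\theta,\varphi,E)$, where $\varphi$ ranges over the hypothesis not containing $\theta$. The maximum is $I(\theta)$. The risk $R(\theta)$ is $c\,\mathcal E_\theta(N)$ plus a positive loss times $\alpha(\theta)$, where $N$ is the sample size.

We include in each outcome the name of the pure experiment performed. All densities then refer to one measure $\mu$, and $z_i(\theta,\varphi)$ is a fixed function of $x_i$. Write $S_n(\theta,\varphi)=\sum_{i\le n}z_i(\theta,\varphi)$, and let $\theta_{jn}$ be the maximum likelihood estimate within $\omega_j$. Ties are broken by a fixed ordering. Thus $\{\hat\theta_n,\tilde\theta_n\}=\{\theta_{1n},\theta_{2n}\}$, and all four estimates are symmetric functions of $x_1,\dots,x_n$.

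The *staged design* uses $E(\hat\theta_0)$ on the first trial, and $E(\hat\theta_{2^j})$ on trials $2^j+1,\dots,2^{j+1}$ for $j\ge0$. Repetition of a single experiment is a special case.

Besides rule B we consider the signed score

$$V_n=\sum_{i=1}^n z_i(\theta_{1i},\theta_{2i}).$$

*Rule C with threshold $a$* stops when $|V_n|\ge a$, accepting $H_1$ if $V_n>0$ and $H_2$ otherwise. On the event used in Theorem 2 we have $V_n=-W_n$, so that theorem holds for rule C as well.

We shall use Lemma 1 of [4], which states that for every design there are $K$ and $b>0$ such that

$$P_\theta\{\hat\theta_i\ne\theta\text{ for some }i\ge n\}\le Ke^{-bn}. \tag{4.1}$$

**5. Asymptotic characteristics under the staged design.** In this section the design is staged, and the true state $\theta$ is taken to lie in $\omega_1$. Put $d=s^2+2s$. If there is only one experiment we may take $d=s$.

LEMMA 2: *Let $t_i(x_1,\dots,x_i)$ be symmetric estimates with values in a set $\omega$ of states, and let $0<u\le1$. Then*

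$$\mathcal E_\theta\exp\Big\{u\sum_{i=1}^n z_i(t_i,\theta)\Big\}\le(n+1)^{d-1}\rho^n,\qquad \rho=\max_{\varphi\in\omega,\,E}\mathcal E_\theta\, e^{uz(\varphi,\theta,E)}.$$

*Here $\rho=1$ if $u=1$, and $\rho<1$ if $u=\frac12$ and $\theta\notin\omega$.*

PROOF: With one experiment this is (2.1). In general the first $n$ experiments are $E(\psi_1),\dots,E(\psi_n)$, and the number of possible schedules $(\psi_i)$ is at most $s^{\lceil\log_2n\rceil}\le(n+1)^{2s}$. To bound the contribution of a fixed schedule, discard the condition that it is the one realized. Then apply (2.1) to the symmetric functions $(t_i,\psi_i)$, with

$$g_{(\varphi,\psi)}=f(\cdot,\theta,E(\psi))^{1-u}f(\cdot,\varphi,E(\psi))^{u}.$$

The last assertion of the lemma follows from the Schwarz inequality. ∎

We also need the "be the leader" inequality of sequential prediction (see [6], [8]):

$$\sum_{i=1}^n z_i(\theta_{ji},\theta)\ge\max_{\varphi\in\omega_j}S_n(\varphi,\theta),\qquad j=1,2. \tag{5.1}$$

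It follows by induction, since the first $n-1$ terms sum to at least $S_{n-1}(\theta_{jn},\theta)$.

LEMMA 3: *For $a\ge1$, rule B has $\alpha(\theta)\le Ka^de^{-a/2}$, and rule C has $\alpha(\theta)\le Ka^de^{-a}$.*

PROOF: Suppose rule B errs at time $n$. Then $\hat\theta_n\in\omega_2$, so the right side of (5.1) is nonnegative for both values of $j$. Adding the two inequalities gives

$$\sum_{i\le n}z_i(\hat\theta_i,\theta)+\sum_{i\le n}z_i(\tilde\theta_i,\theta)\ge0 .$$

The difference of these two sums is $W_n\ge a$. Hence the first sum is at least $a/2$. By Lemma 2 with $u=1$, this has probability at most $(n+1)^{d-1}e^{-a/2}$. Sum over $n\le a/b$, and bound the probability of a later error by (4.1).

Suppose rule C errs at time $n$. Then $V_n\le-a$, and (5.1) with $j=1$ gives $\sum_{i\le n}z_i(\theta_{2i},\theta)\ge a$. By Lemma 2 with $u=1$ and $u=\frac12$, this has probability at most $(n+1)^{d-1}\min(e^{-a},\rho^n)$, where $\rho<1$. Summing over $n$ gives the result. ∎

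LEMMA 4: *For both rules, $\mathcal E_\theta(N)\sim a/I(\theta)$ as $a\to\infty$.*

PROOF: Write $I=I(\theta)$, fix a small $\epsilon>0$, and put $m=\lceil n^{1/3}\rceil$. Let $D$ be the event that $\hat\theta_i=\theta$ for all $i\ge m/2$. On $D$ every trial $i>m$ uses $E(\theta)$ and adds $z_i(\theta,\theta_{2i})$ to both scores.

Choose $u>0$ so small that $\mathcal E_\theta e^{-uz(\theta,\varphi,E(\theta))}\le e^{-u(I-\epsilon)}$ for all $\varphi\in\omega_2$. Conditioning on the first $m$ outcomes and applying (2.1) to the rest, we obtain

$$P_\theta\Big\{D,\ \sum_{m<i\le n}z_i(\theta,\theta_{2i})<(n-m)(I-2\epsilon)\Big\}\le(n+1)^se^{-u\epsilon(n-m)}.$$

The sum of the first $m$ terms of either score has second moment $O(m^2)$. It therefore exceeds $\epsilon n$ in absolute value with probability $O(n^{-4/3})$. Together with (4.1), these bounds give

$$\sum_nP_\theta\{W_n<n(I-4\epsilon)\}<\infty, \tag{5.2}$$

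and likewise for $V_n$. Hence $\mathcal E_\theta(N)\le a/(I-4\epsilon)+O(1)$.

With probability one, both scores differ from $\sum_{i\le n}z_i(\theta,\theta_{2i})$ by a bounded amount. By (5.1) and the strong law, this sum is at most $\min_{\varphi\in\omega_2}S_n(\theta,\varphi)=nI+o(n)$. In view of (5.2), both $W_n/n$ and $V_n/n$ tend to $I$. Thus $N/a\to1/I$ with probability one, and Fatou's lemma completes the proof. ∎

Lemmas 3 and 4 yield

THEOREM 3: *Under the assumptions of Section 4, let the design be staged, and put $a_c=\log(1/c)+d\log\log(1/c)$. Rule C with threshold $a_c$ has error probabilities $O(c)$ and*

$$R(\theta)\sim-c\log c/I(\theta)\qquad\text{for all }\theta.$$

*Rule B with threshold $2a_c$ has error probabilities $O(c)$ and asymptotically twice this risk. Rule B with threshold $-\log c$ has error probabilities $O(\sqrt c\,|\log c|^d)$.*

**6. Exactness of the exponent one half.** We now show that with one experiment the exponent for rule B cannot be improved in any problem.

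THEOREM 4: *Under the assumptions of Section 4, suppose there is only one experiment, and let $\epsilon>0$. For all large $a$, every test which stops no later than rule B with threshold $a$ satisfies*

$$\max_\theta\alpha(\theta)\ge e^{-(1/2+\epsilon)a}.$$

The proof of Theorem 1 covers $s=2$, since its lower bound made no use of the terminal decision. So let $s\ge3$.

We should like to keep two opposing states tied for the lead, as in Section 2. But the data which do so may favor a third state, and the leading pair must then change. Lemmas 5 and 6 show that this process can be continued as long as we please. Lemma 1 will then turn it into a set of samples.

Regard a vector $y$ of log-likelihoods as a point of $Y=\mathbb R^s/\{\text{constant vectors}\}$, with a Euclidean norm. Let $Z(x)\in Y$ be the vector for one observation. Its mean $\bar Z_\theta$ under $\theta$ has coordinates $-I(\theta,\psi)$, where $I(\theta,\theta)=0$. Put

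$$\Sigma=\{y:\max_{\omega_1}y=\max_{\omega_2}y\}.$$

Recording the differences of coordinates within $\omega_1$ and within $\omega_2$ identifies $\Sigma$, piecewise linearly, with $\mathbb R^{s-2}$. Let $\nu$ be Lebesgue measure in these coordinates.

For $\theta$ and $\varphi$ in opposite hypotheses, the *cell* $C_{\theta\varphi}$ consists of the points of $\Sigma$ whose maximal coordinates are exactly $\theta$ and $\varphi$. The points of $\Sigma$ with exactly three maximal coordinates form *walls*. The remaining set $\Sigma^*$ lies in finitely many subspaces of codimension two in $\mathbb R^{s-2}$.

In $C_{\theta\varphi}$ prescribe the velocity

$$v_{\theta\varphi}=\frac{\bar Z_\theta}{I(\theta,\varphi)}+\frac{\bar Z_\varphi}{I(\varphi,\theta)} .$$

Its coordinates are $-w_{\theta\varphi}(\psi)$, where

$$w_{\theta\varphi}(\psi)=\frac{I(\theta,\psi)}{I(\theta,\varphi)}+\frac{I(\varphi,\psi)}{I(\varphi,\theta)}. \tag{6.1}$$

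Since $w_{\theta\varphi}(\theta)=w_{\theta\varphi}(\varphi)=1$, this motion preserves the tie.

LEMMA 5: *For almost every $y\in\Sigma$, the trajectory $F_ty$ with these velocities is defined for all $t\ge0$ and crosses a finite number $\chi_t(y)$ of walls by time $t$. There is a $\kappa>1$ such that for every measurable $\phi\ge0$,*

$$\int\kappa^{\chi_t(y)}\phi(F_ty)\,d\nu\le\int\phi\,d\nu. \tag{6.2}$$

PROOF: Consider the wall between $C_{\theta\varphi}$ and $C_{\theta'\varphi}$. Let $b$ and $b'$ be the rates of change of $\ell(y)=y(\theta')-y(\theta)$ in these two cells. With $r=I(\varphi,\theta')/I(\varphi,\theta)$, formula (6.1) gives

$$b=1-w_{\theta\varphi}(\theta')<1-r,\qquad b'=w_{\theta'\varphi}(\theta)-1>\frac1r-1 .$$

Hence $b'-b>r+1/r-2\ge0$. A trajectory arriving from $C_{\theta\varphi}$ has $b>0$, and so it passes into $C_{\theta'\varphi}$ with $b'>b$. In particular no wall receives trajectories from both sides. Choose $\kappa>1$ no larger than any of the finitely many ratios $b'/b$ with $b>0$.

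Follow a trajectory from a cell until the time $\zeta$ at which it reaches $\Sigma^*$. Crossings cannot accumulate earlier, because a trajectory crosses at most once while it stays in a small neighborhood of a point of a cell or wall. Trajectories can be retraced uniquely, so $F_t$ is one-to-one on $\{\zeta>t\}$.

For a given sequence of cells visited, $F_t$ is affine. With one crossing, from velocity $v$ to velocity $v'$, it is

$$y\mapsto y+tv'+(v'-v)\ell(y)/b,$$

which has determinant $b'/b$. With several crossings these factors multiply. This proves (6.2) with the left side restricted to $\{\zeta>t\}$.

It remains to show that $\zeta=\infty$ almost everywhere. We use an argument of Aizenman [1]. Let $B$ be the set of starting points with $|y|\le M$ and $\zeta\le M$ which are at distance at least $1/M$ from $\Sigma^*$. Their trajectories stay in a bounded set, in which the $\eta$-neighborhood of $\Sigma^*$ has measure $O(\eta^2)$. For $\eta<1/M$, each of them spends time at least $k\eta$ in that neighborhood. Integrating the restricted form of (6.2) over $0\le t\le M$ gives $k\eta\,\nu(B)=O(\eta^2)$. Hence $\nu(B)=0$ for every $M$. ∎

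The log-likelihoods may be confined to a proper subspace of $Y$, about which Lemma 5 says nothing directly. Let $\mathcal L$ be the smallest linear subspace containing $Z$ almost surely. We note that

(6.3) for distinct $\theta,\varphi,\psi$, the functionals $y(\theta)-y(\varphi)$ and $y(\psi)-y(\varphi)$ are linearly independent on $\mathcal L$.

Indeed, neither vanishes on $\mathcal L$. If $z(\psi,\varphi)=uz(\theta,\varphi)$ almost surely, then $\mathcal E_\varphi e^{uz(\theta,\varphi)}=1$. Strict convexity in $u$ forces $u=0$ or $1$, contrary to the positivity of the information numbers.

Choose finitely many densities $g_l$, each of the form $f(\cdot,\theta)$ conditioned on a set of positive probability, whose means $\bar Z_l=\int Zg_l\,d\mu$ span $\mathcal L$. This is possible because a functional which annihilates all such means annihilates $Z$ almost surely. Include the densities $f(\cdot,\theta)$ themselves among the $g_l$.

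LEMMA 6: *There is a constant $K_0$ with the following property. For every $T>0$ there are times $0=\tau_0<\dots<\tau_m=T$, opposing pairs $(\theta_j,\varphi_j)$, and a continuous path $y_t$ such that*

(i) *$y_0=\sum_l\beta_l\bar Z_l$, with $0\le\beta_l\le K_0$;*

(ii) *for $\tau_{j-1}<t<\tau_j$, the path lies in $C_{\theta_j\varphi_j}$ and has velocity $v_{\theta_j\varphi_j}$.*

PROOF: The combinations of the $\bar Z_l$ with positive coefficients form an open convex cone in $\mathcal L$, whose closure contains every $\bar Z_\theta$. Hence $\max_{\omega_1}y-\max_{\omega_2}y$ takes both signs on this cone. By (6.3), the points with three equal coordinates lie in finitely many subspaces of codimension two in $\mathcal L$, and removing them leaves the cone connected. So the cone contains a point $y^*$ of some cell.

Take a closed ball $U\subset Y$ about $y^*$ so small that $U\cap\Sigma$ lies in that cell, and that every point of $U\cap\mathcal L$ has a representation (i) for a suitable $K_0$. These choices do not depend on $T$.

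Now fix $T$. Trajectories from $U$ stay in a bounded set $U'$ until time $T$. Let $e$ be the codimension of $\mathcal L$ in $Y$, and let $\Sigma_\delta$ be the part of $\Sigma$ within distance $\delta$ of $\mathcal L$. All velocities lie in $\mathcal L$, so the flow maps $\Sigma_\delta$ into itself. Let $\gamma(y)$ be the largest coordinate of $y$ minus the third largest. For small $\delta$,

$$\nu(U\cap\Sigma_\delta)\ge k\delta^e,\qquad\int_{U'\cap\Sigma_\delta}(1+\gamma^{-1/2})\,d\nu\le K\delta^e. \tag{6.4}$$

To see this, note that on $C_{\theta\varphi}$ the measure $\nu$ is a multiple of Lebesgue measure on the hyperplane $H=\{y(\theta)=y(\varphi)\}$. The subspace $\mathcal L\cap H$ has codimension $e$ in $H$, and on $H$ the distances to $\mathcal L$ and to $\mathcal L\cap H$ are comparable. This gives the volume estimates. By (6.3), for each other $\psi$, the function $|y(\varphi)-y(\psi)|^{-1/2}$ has uniformly bounded integrals over the intersections of $U'$ with translates of $\mathcal L\cap H$. Fubini's theorem gives the rest of (6.4).

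By (6.2) and (6.4), the average over $y\in U\cap\Sigma_\delta$ of

$$\kappa^{\chi_T(y)}+\int_0^T\gamma(F_ty)^{-1/2}\,dt$$

is bounded independently of $\delta$. For each $\delta$ choose a starting point at which this bound holds. The numbers of crossings are then bounded. Let $\delta\to0$ along a sequence for which the list of cells visited is constant, and the starting points and crossing times converge. Discard pieces of length zero.

The limiting path starts in $U\cap\mathcal L$. Each piece has the required velocity and lies in the closure of its cell. By Fatou's lemma, $\gamma(y_t)>0$ for almost all $t$. Thus on the $j$th piece, for $\psi\ne\theta_j,\varphi_j$, the function $y_t(\theta_j)-y_t(\psi)$ is affine, nonnegative, and not identically zero. It is therefore positive on the open interval. ∎

PROOF OF THEOREM 4: Fix a large $T$ and a path from Lemma 6. Write $\Delta_j=\tau_j-\tau_{j-1}$. For a large number $h$ we construct a distribution $Q$ of a sample of fixed size $n$.

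The sample begins with $\lfloor h\beta_l\rfloor$ independent observations from each $g_l$. It continues with $m$ blocks. Given the earlier data, block $j$ has the density of Lemma 1, with labels $\theta_j,\varphi_j$, their own densities, and quotas

$$\lfloor h\Delta_j/I(\theta_j,\varphi_j)\rfloor,\qquad\lfloor h\Delta_j/I(\varphi_j,\theta_j)\rfloor .$$

Here $t_i$ is the more likely of $\theta_j$ and $\varphi_j$ on all the data through $x_i$, with the fixed rule for ties. It is symmetric in the observations of the block.

Under $Q$ all the piles are independent random samples. By the strong law there is an event $G$, with $Q(G)\to1$ as $h\to\infty$, on which every partial sum of $Z$ and of $|Z|$, in every pile and initial sample, is within $o(h)$ of its mean. The estimates below hold uniformly on $G$.

Consider block $j$, and omit the subscript on its pair $(\theta,\varphi)$. Suppose that $p$ and $q$ entries of its two piles have appeared by time $i$. The log-likelihood vector is then

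$$L_i=hy_{\tau_{j-1}}+p\bar Z_\theta+q\bar Z_\varphi+o(h).$$

In particular $S_i(\theta,\varphi)=D_i+o(h)$, where $D_i=pI(\theta,\varphi)-qI(\varphi,\theta)$.

At the end of the block $D_i=O(1)$. Proceed backward. Whenever $D_i$ exceeds the $o(h)$ error bound, we have $p>0$ and $t_i=\theta$. Then $\lambda_i=\theta$ and $D_{i-1}=D_i-I(\theta,\varphi)$. Large negative values are corrected in the same way. Hence $D_i=o(h)$ throughout the block, and

$$L_i=hy_t+o(h),\qquad t=\tau_{j-1}+pI(\theta,\varphi)/h .$$

Fix $\eta>0$. If $\tau_{j-1}+\eta\le t\le\tau_j-\eta$ and $h$ is large, then $p$ and $q$ are positive. By Lemma 6(ii), $\theta$ and $\varphi$ are the two most likely states. So $\hat\theta_i=\lambda_i$, and $\tilde\theta_i$ is the other member of the pair. The remaining observations are among the first or last $O(\eta h)$ entries of the piles, and their values of $|Z|$ sum to $O(\eta h)$. Each pile therefore adds $h\Delta_j+O(\eta h)+o(h)$ to the score.

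The initial samples change the score by at most $K_1h$, where $K_1$ does not depend on $T$. Taking $\eta$ small and then $h$ large, we have on $G$

$$W_n\ge h(2T-K_1-1). \tag{6.5}$$

Now let $\psi$ be either $\theta_m$ or $\varphi_m$. The initial samples contribute at most $K_1h$ to $\log(dQ/dP_\psi)$, after enlarging $K_1$ independently of $T$. The blocks contribute

$$h\sum_j\Delta_jw_{\theta_j\varphi_j}(\psi)+o(h).$$

Represent the path in $\mathbb R^s$ with velocities $-w_{\theta_j\varphi_j}$. Its maximal coordinate decreases at rate one, and coordinate $\psi$ is maximal at time $T$. Hence coordinate $\psi$ has decreased by at most $T$; that is, $\sum_j\Delta_jw_{\theta_j\varphi_j}(\psi)\le T$. Thus on $G$

$$\log(dQ/dP_\psi)\le h(T+K_1+1),\qquad\psi=\theta_m,\varphi_m. \tag{6.6}$$

Take $h=a/(2T-K_1-1)$. By (6.5), on $G$ the test has made its decision by time $n$. The decision is wrong for one of $\theta_m$ and $\varphi_m$. By (6.6),

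$$\alpha(\theta_m)+\alpha(\varphi_m)\ge Q(G)\exp\Big\{-a\,\frac{T+K_1+1}{2T-K_1-1}\Big\}.$$

The fraction tends to $\frac12$ as $T\to\infty$, and the theorem follows. ∎

Together with Section 5 this gives the square root law.

THEOREM 5: *Under the assumptions of Section 4, suppose there is only one experiment. Then rule B with threshold $-\log c$ satisfies*

$$\max_\theta\alpha(\theta)=c^{1/2+o(1)} .$$

*If its threshold is chosen in any way which makes $R(\theta)=O(-c\log c)$ for all $\theta$, then*

$$R(\theta)\ge-[2+o(1)]\,c\log c/I(\theta)\qquad\text{for all }\theta,$$

*and the threshold $2a_c$ attains this bound.*

PROOF: The first assertion follows from Theorems 3 and 4. Suppose the threshold were at most $-(2-\epsilon)\log c$ along a sequence of values $c\to0$. By Theorem 4 the largest error probability would eventually be at least $c^{1-\epsilon/4}$, which contradicts the assumption on the risk. Now apply Lemma 4 and Theorem 3. ∎

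**7. Miscellaneous remarks.**

1. The convention on ties is immaterial when ties have probability zero, but otherwise it cannot simply be dropped. In testing a success probability $p$ against $1-p$, suppose the previous estimate is retained whenever $S_n=0$. Then $W_n=|S_n|$ and rule B is Wald's test. This estimate is not a symmetric function of the data.

2. If some opposing pair has $w_{\theta\varphi}(\psi)>1$ for every other $\psi$, the straight path $tv_{\theta\varphi}$ will serve in Lemma 6. This is so for the nearest opposing pair when the states are means of normal distributions with a common known covariance. Lemmas 5 and 6 make it unnecessary to assume that such a pair exists.

3. Inequality (2.1) is not restricted to maximum likelihood. For independent and identically distributed data and any symmetric estimator with $s$ values, omitting the delay of [13] raises the null expectation of the estimated likelihood ratio from one to at most $(n+1)^{s-1}$. For $s=2$ this order is attained by maximum likelihood. Each of the $n+1$ choices of quotas contributes at least the probability that both walks of Section 2 stay positive.

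4. Theorem 4 concerns the largest error probability and a single experiment. With several experiments and the staged design we have proved only upper bounds on the errors. We have not determined the exact logarithmic factors in Lemma 3, apart from the case covered by Theorem 1. Nor have we determined whether, under the design of procedure A, the error exponent of rule B has a positive lower bound depending only on $s$.
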